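\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Prob}{Challenge}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alt}{(\mathit{Alt})}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Deterministic Black-Box Cost of Solving (In)Feasible Linear Inequalities with an Approximate Convex Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interior-point methods solve a system of $m$ two-sided linear inequalities in $n$ variables, or prove it infeasible, with $O(\sqrt m\ln(m/\tau))$ weighted least-squares solves, where $\tau$ is the relative margin of (in)feasibility. We ask what can be gained from a much stronger subroutine. Given \emph{any} compact convex set, it either finds a point of the row space (or nullspace) of the constraint matrix that lies in the set up to relative error $\eps$, or certifies that the subspace misses the set. We consider deterministic real-number algorithms that access the matrix only through this subroutine, exact least-squares solves, and matrix-vector products. For $C/m\le\eps\le1$, with $C$ an absolute constant, every such algorithm needs
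$$\Big\lfloor\,\Omega\Big(\min\Big\{n,\ m-n,\ \sqrt{\eps m}\,\ln\big(1+\sqrt{\eps/m}\,/\tau\big)\Big\}\Big)\Big\rfloor$$
calls just to decide feasibility. For $\eps\le10^{-5}$ we match this bound within a factor $O(\ln^2m)$, while also producing a solution or a certificate of infeasibility. In particular, for fixed $\eps$ and $\tau\le1/m$, the interior-point bound is optimal in this model up to a constant factor until it reaches $\min\{n,m-n\}$.
\end{abstract}

\section{Introduction, preliminaries, and summary of results}\label{s:intro}

Let $A\in\R^{n\times m}$ have rank $n<m$, and let $r\in\R^m$. We consider the system of linear inequalities
$$(P):\quad r-e\ \le\ A^\top x\ \le\ r+e\ ,$$
where $e$ is the vector of ones. Any system $\ell\le A^\top x\le u$ with $\ell<u$ takes this form after its constraints are rescaled. Exactly one of $(P)$ and
$$\alt:\quad A\lambda=0\ ,\qquad r^\top\lambda>\|\lambda\|_1$$
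has a solution. The extent of feasibility or infeasibility is measured by
$$\tau(A,r):=\big|\,1-\min_x\|A^\top x-r\|_\infty\,\big|\ .$$

Lamperski, Freund, and Todd \cite{lft} call an algorithm \emph{oblivious} if it solves $(P)$ or $\alt$ without being told which is solvable, and they construct an oblivious ellipsoid algorithm. (Their version of $\tau$ normalizes the columns of $A$, whereas ours normalizes the widths of the constraints.) In the Burrell--Todd representation \cite{bt} that they use, the center of each ellipsoid solves a weighted least-squares problem. Their algorithm and interior-point methods therefore rely on the same subroutine, which decides whether the subspace
$$W:=\{A^\top x:x\in\R^n\}$$
meets a given ellipsoid in $\R^m$. Up to logarithms, their algorithm calls it $O(m^2)$ times, and an interior-point method calls it $O(\sqrt m)$ times.

The factor $\sqrt m$ is also the factor by which an ellipsoid fails to approximate a box. One might hope to remove it by using a subroutine that handles boxes, $\ell_p$ balls, or better-adapted sets directly, at least to low accuracy. We study the most generous version of this idea, in which any convex set is allowed. For a convex set $G$ and $\eps>0$, define
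$$G^\eps:=G+\eps(G-G)\ .$$
A point of $G^\eps$ violates each linear inequality valid for $G$ by at most $\eps$ times the width of $G$ in that direction.

Our algorithms know $m$, $n$, $r$, and $\eps$, and a lower bound $\tau\in(0,1]$ on $\tau(A,r)$. They may compute without limit over the real numbers, but they learn about $A$ only through calls of three types.

\medskip\noindent\textbf{Type-C (convex) call.} The algorithm names a subspace $V\in\{W,W^\perp\}$ and a nonempty compact convex set $G\subseteq\R^m$. The reply is either a point of $V\cap G^\eps$, or a vector $z\in V^\perp$ with $z^\top s>0$ for all $s\in G$.

\medskip\noindent\textbf{Type-S (solve) call.} The algorithm names a symmetric positive definite matrix $M\in\R^{m\times m}$ and a vector $b\in\R^n$. The reply is $(AMA^\top)^{-1}b$.

\medskip\noindent\textbf{Type-M (multiply) call.} The algorithm names $x$ or $\lambda$. The reply is $A^\top x$ or $A\lambda$.

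\medskip
A type-C call always has a valid reply, and the algorithm must work for every valid reply. When $V=W$ and $G=r+[-1,1]^m$, the reply either satisfies the inequalities of $(P)$ to within $2\eps$ or solves $\alt$. A type-C call is thus an oblivious solver of limited accuracy. Two challenges arise.

\begin{Prob}[{\bf Acceleration}]\label{c1}
Using type-C calls of fixed accuracy $\eps$, solve $(P)$ or $\alt$ with asymptotically fewer calls than an interior-point method needs.
\end{Prob}

\begin{Prob}[{\bf Refinement}]\label{c2}
Find the accuracy $\eps$ at which a number of calls polynomial in $\ln m$ and $\ln(1/\tau)$ suffices.
\end{Prob}

\subsection{Schematic of the Adversary}

Our lower bound comes from an adversary that builds $W$ while replying to the calls. Algorithm \ref{a:schem} describes it informally.

\begin{algorithm}[H]
\caption{Schematic of the adversary}\label{a:schem}
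\begin{algorithmic}[1]
\State Maintain subspaces $K\subseteq L$, with the commitment that $K\subseteq W\subseteq L$.
\State Reduce the next call to a call in $L/K$, whose coordinates are the unused indices.
\State Reply using a new $w\in W$ and a new $z\in W^\perp$, each with one large positive and one large negative entry.
\State Choose the four indices of these entries where earlier replies are small, and retire them.
\State Enlarge $K$, shrink $L$, and Goto Step 2.
\end{algorithmic}
\end{algorithm}

Large entries of both signs allow a nonnegative vector to be made orthogonal to $z$ (or $w$) by a small increase in one coordinate. In this way both $L$ and $K^\perp$ retain nonnegative vectors of moderate size. One of them is used to complete the instance to a feasible one, and the other to an infeasible one.

\subsection{Summary of Main Results}

Define
$$\Psi:=\sqrt{\eps m}\ \ln\Big(1+\frac{\sqrt{\eps/m}}{\tau}\Big)\ .$$
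This quantity has order $\eps/\tau$ when $\tau\ge\sqrt{\eps/m}$. After that, it grows by order $\sqrt{\eps m}$ each time $\tau$ is halved.

\begin{Th}\label{t:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $C_0/m\le\eps\le1$ and $0<\tau\le1$, and suppose that $T_0:=\lfloor c\min\{n,m-n,\Psi\}\rfloor\ge1$. Then there is $r$ with $\|r\|_\infty\le3$ such that, for every deterministic algorithm making at most $T_0$ calls, there are matrices $A_+$ and $A_-$ for which:
\begin{enumerate}
\item[(a)] $A_\pm A_\pm^\top=I$ and $\tau(A_\pm,r)\ge\tau$;
\item[(b)] $(P)$ is feasible for $A_+$ and infeasible for $A_-$;
\item[(c)] one sequence of replies to the algorithm's calls is valid for both matrices.
\end{enumerate}
\end{Th}

\begin{Th}\label{t:upper}
Let $1/m\le\eps\le10^{-5}$ and $0<\tau\le1$. There is a deterministic algorithm that, whenever $\tau(A,r)\ge\tau$, returns a solution of $(P)$ or of $\alt$ after
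$$O\big(\min\{n,\ m-n,\ (1+\Psi)\ln^2m\}\big)$$
calls.
\end{Th}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Method & Calls that dominate & Number of calls\\ \hline\hline
Short-step interior-point & S, M & $O(\sqrt m\,\ln(m/\tau))$\\ \hline
Algorithm \ref{a:main} & C & $O(\sqrt{\eps m}\,\ln m\,\ln(m/\tau))$\\ \hline
Proposition \ref{p:large} & C & $O((1+\eps/\tau)\ln m)$\\ \hline
Any deterministic method & any & $\ge\lfloor c\min\{n,m-n,\Psi\}\rfloor$\\ \hline
\end{tabular}
\caption{Number of calls to solve $(P)$ or $\alt$, for $C_0/m\le\eps\le10^{-5}$.}\label{tab}
\end{table}

Table \ref{tab} compares the bounds. For deterministic algorithms they settle both challenges. If $\eps$ is fixed and $\tau\le1/m$, then $\Psi=\Omega(\sqrt m\ln(m/\tau))$. Challenge \ref{c1} therefore cannot be met in this range, except by the elementary methods that use $O(\min\{n,m-n\})$ calls. For Challenge \ref{c2}, take $n=\lfloor m/2\rfloor$ and $\tau=1/m$. A polylogarithmic number of calls then requires $\eps\le(\ln m)^{O(1)}/m$, and for large $m$ the accuracy $\eps=1/m$ is enough.

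\medskip\noindent\textbf{Limits of the results.} We count calls, not arithmetic operations, and the hard instances have real data. A type-C call concerns one copy of $W$ or $W^\perp$; sets that couple several copies are not covered. Randomized algorithms are not covered either. When $m\gg n$ this last restriction is necessary, since the randomized method of Lee and Sidford \cite{ls} needs only $\sqrt n$ solves up to logarithms. We leave open the randomized complexity when $m=O(n)$.

\subsection{Literature Review}

The factor $\sqrt m$ originates with Renegar \cite{ren}. Lower bounds for interior-point methods have concerned particular step rules or central paths. Todd and Ye \cite{ty96} prove a bound of order $m^{1/3}$ for long-step methods, and Deza, Nematollahi, and Terlaky \cite{dnt} construct central paths with nearly $\sqrt m$ sharp turns. Exponential bounds are known for instances of very large bit size \cite{abgj,agv}. Dunagan, Spielman, and Teng \cite{dst} asked for polynomial lower bounds on well-conditioned instances. Our instances have orthonormal rows, and $1/\tau$ can be polynomial in $m$. The algorithm of \cite{lft} is developed further by Todd \cite{todd}.

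Iterative refinement turns a constant-accuracy solver into a high-accuracy one for linear equations and for $\ell_p$ regression with fixed $p$ \cite{akps}. The refinement scheme for linear programming in \cite{gsw} assumes fixed \emph{absolute} accuracy, and Graven and Nannicini \cite{gn} identify growth of the solutions as an obstacle to such refinement. Subroutines over boxes \cite{cmtv} and with $p$-norms \cite{kls} have led to faster methods for structured problems. Adil, Bullins, Jambulapati, and Sidford \cite{abjs} accelerate regression with $p$-norm oracles, and ask for similar gains in linear programming. Theorem \ref{t:lower} rules out polynomial gains at high accuracy from deterministic black-box use of constant-factor oracles; see Remark \ref{r:norms}.

Resisting oracles are due to Nemirovski and Yudin \cite{ny}. The closest lower bounds of this kind that we know concern ball and proximal oracles \cite{ball,abjs}, or matrix-vector products \cite{dk}. In those models the geometry is fixed in advance, whereas here the algorithm chooses a new convex set at every call.

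Our upper bounds adapt three known ideas: primal-dual potential reduction \cite{ty90}, Chubanov's rescaling of a homogeneous system \cite{chu}, and exponential potentials \cite{pst}.

\subsection{Organization}

Section \ref{s:pivot} shows how to reply to a single call, and Section \ref{s:state} how to update the adversary's commitments. Section \ref{s:lower} bounds the accumulated effect of the replies and proves Theorem \ref{t:lower}. Section \ref{s:upper} presents the algorithms and proves Theorem \ref{t:upper}. The remaining proofs are in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a unit vector, and $[m]:=\{1,\dots,m\}$. The vectors $v^+$ and $v^-$ are the positive and negative parts of $v$, and $a\circ b$ is the componentwise product. For $J\subseteq[m]$, $v_J$ is the restriction of $v$ to $J$; vectors in $\R^J$ are extended by zeros when necessary. All implied constants are absolute unless $\eps$ is said to be fixed.

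\section{Pivots}\label{s:pivot}

In Sections \ref{s:pivot}--\ref{s:lower} we assume that $\eps\le1$ and $\eps m\ge C_0$, with $C_0$ sufficiently large. In particular, $m$ is large. Put $\rho:=\sqrt\eps/100$.

Let $J\subseteq[m]$ have $k\ge m/2$ elements. A \emph{frame} is an ordered quadruple $F$ of distinct elements of $J$, and we write $J':=J\setminus F$. A \emph{pivot} on $F$ consists of a labeling $i,i',j,j'$ of its elements and vectors $w,z\in\R^J$ such that
\begin{equation}\label{e:pivot}
w^\top z=0\ ,\qquad \|w_{J'}\|,\ \|z_{J'}\|\le1\ ,\qquad w_j,\ z_i\ge\rho\ ,\qquad w_{j'},\ z_{i'}\le-\rho\ .
\end{equation}
The definition is symmetric in $w$ and $z$. Every frame carries the \emph{idle} pivot $w=e_j-e_{j'}$, $z=e_i-e_{i'}$.

The first lemma is the reason that the shape of $G$ does not matter.

\begin{Lem}[Convex sets]\label{l:convex}
Let $G\subseteq\R^J$ be nonempty, compact, and convex, with $0\notin G$. At least half of all frames carry a pivot for which either some multiple of $w$ lies in $G^\eps$, or $z^\top s>0$ for all $s\in G$.
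\end{Lem}

The idea is to tilt a separating hyperplane toward a pair of coordinates. If this cannot be done, then $G$ contains a distant point with a large entry in that pair. Since $G-G$ is symmetric, a point of $G^\eps$ can then have a large entry there of \emph{either} sign.

\begin{Lem}[Exact solves]\label{l:solve}
Let $M$ be a symmetric positive definite matrix on $\R^J$, and let $0\ne g\in\R^J$. At least a fraction $1/200$ of all frames carry a pivot with $g\in\spn\{z,Mw\}$.
\end{Lem}

\section{Updating the adversary's commitments}\label{s:state}

The adversary plays $T\le m/8$ rounds, choosing one pivot in each. Its state after round $t$ consists of a set $J_t\subseteq[m]$, subspaces $K_t\subseteq L_t\subseteq\R^m$, and a linear map $\phi_t$ from $L_t$ onto $\R^{J_t}$ with kernel $K_t$. For $y\in K_t^\perp$ there is then a unique $\phi_t^*(y)\in\R^{J_t}$ with
$$y^\top s=\phi_t^*(y)^\top\phi_t(s)\quad\text{for all }s\in L_t\ ,$$
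and the kernel of $\phi_t^*$ is $L_t^\perp$. Initially $J_0=[m]$, $K_0=\{0\}$, $L_0=\R^m$, and $\phi_0$ is the identity.

Given a pivot on a frame $F_t$ in $J_{t-1}$, set $J_t:=J_{t-1}\setminus F_t$, and define subspaces of $\R^{J_{t-1}}$ by
$$K':=\spn\{w,\ z_ie_{i'}-z_{i'}e_i\}\ ,\qquad L':=\{z,\ w_je_{j'}-w_{j'}e_j\}^\perp\ .$$
By \eqref{e:pivot}, $K'\subseteq L'$. For $s\in L'$, the vector $s-(s_j/w_j)w$ vanishes at $j$ and $j'$ and is orthogonal to $z$. Let $\phi'(s)$ be its restriction to $J_t$. Since $z_i\ne0$, the map $\phi':L'\to\R^{J_t}$ is onto and has kernel $K'$. The new state is
\begin{equation}\label{e:update}
K_t:=\phi_{t-1}^{-1}(K')\ ,\qquad L_t:=\phi_{t-1}^{-1}(L')\ ,\qquad \phi_t(s):=\phi'(\phi_{t-1}(s))\ .
\end{equation}
Thus $K_{t-1}\subseteq K_t\subseteq L_t\subseteq L_{t-1}$, with $\dim K_t=2t$ and $\dim L_t=m-2t$.

It is convenient to replace type-S and type-M calls by a call that involves only $W$. A \emph{projection call} names a positive definite $M$ and a vector $g\in\R^m$. Its reply is the vector $s\in W$ with $g-Ms\in W^\perp$.

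\begin{Prop}\label{p:round}
Suppose that a type-C call or a projection call is made in round $t$. At least a fraction $1/200$ of the frames in $J_{t-1}$ carry a pivot after which some reply is valid for every subspace $W$ with $K_t\subseteq W\subseteq L_t$.
\end{Prop}

\section{The lower bound}\label{s:lower}

Let $w^t,z^t$ be the pivot of round $t$. The interaction of rounds $l<t$ is measured by
$$\kappa_{lt}:=\frac1\rho\sum_{h\in F_t}\big(|w^l_h|+|z^l_h|\big)\ .$$

\begin{Lem}[Growth]\label{l:growth}
Suppose that in each round the adversary is offered at least a fraction $1/200$ of the frames, each with a pivot. Without knowing later offers, it can choose frames that avoid the index $m$ and have the following property. Whenever
\begin{equation}\label{e:rec}
0\le\alpha_l\le\frac2\rho+\sum_{t>l}\kappa_{lt}\alpha_t\qquad(l=1,\dots,T)\ ,
\end{equation}
every $\alpha_l$ is at most
$$\Gamma:=C_1\eps^{-1/2}\exp\big(C_1T/\sqrt{\eps m}\big)\ ,$$
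where $C_1\ge1$ is an absolute constant.
\end{Lem}

\begin{Prop}\label{p:vectors}
If the frames are chosen as in Lemma \ref{l:growth}, then there are nonnegative vectors $\bar s\in L_T$ and $\bar y\in K_T^\perp$ with
$$\bar s_m=\bar y_m=1\ ,\qquad \|\bar s\|_\infty\le\Gamma\ ,\qquad \|\bar y\|_1\le2T\Gamma\ .$$
\end{Prop}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Set $T:=2T_0$. If $c$ is small, then $T\le m/8$ and $2T+1\le n\le m-2T-1$. Define
$$r^0:=e_m+\frac\Gamma2\,e\ ,\qquad r:=\Big(\frac\Gamma2+\frac1{4T\Gamma}\Big)^{-1}r^0\ .$$
This vector does not depend on the algorithm, and $\|r\|_\infty\le3$ because $\Gamma\ge1$.

We first describe the replies. The adversary uses Proposition \ref{p:round} and chooses its frames by Lemma \ref{l:growth}. It also maintains a subspace $X\subseteq\R^n$ with $\dim X\le t$ and a linear isometry $Q:X\to K_t$, which will become $A^\top$.
\begin{itemize}
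\item A type-C call takes one round.
\item For $A^\top x$, play an idle round, extend $Q$ so that $x\in X$, and reply $Qx$. The extension exists because $\dim K_t=2t$.
\item For $A\lambda$, play the projection call $(I,\lambda)$, obtaining $s\in K_t$. Extend $Q$ so that $s$ is in its range, which is possible because $\dim X<n$. Reply $Q^{-1}s$.
\item For $(AMA^\top)^{-1}b$, first obtain $g:=Qb$ as for $A^\top b$. Then play the projection call $(M,g)$, obtaining $s\in K_t$. Extend $Q$ and reply $Q^{-1}s$.
\end{itemize}
Each call takes at most two rounds. We add idle rounds until there are exactly $T$.

Let $W$ be any $n$-dimensional subspace with $K_T\subseteq W\subseteq L_T$. Extend $Q$ to an isometry from $\R^n$ onto $W$, and set $A:=Q^\top$. Then $AA^\top=I$, and every reply is valid for $A$. Indeed, in the third case $A\lambda=As=Q^{-1}s$. In the fourth case $AMA^\top Q^{-1}s=AMs=Ag=b$.

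Now take $\bar s$ and $\bar y$ from Proposition \ref{p:vectors}. Choose $n$-dimensional subspaces with
$$K_T+\spn\{\bar s\}\subseteq W_+\subseteq L_T\ ,\qquad K_T\subseteq W_-\subseteq L_T\cap\bar y^\perp\ ,$$
and let $A_\pm$ be the corresponding matrices. This gives (c).

The point $\bar s\in W_+$ satisfies $\|\bar s-r^0\|_\infty\le\Gamma/2$. Every $s\in W_-$ satisfies $\bar y^\top(s-e_m)=-1$, so some entry of $s-e_m$ is at most $-1/(2T\Gamma)$. Hence $\|s-r^0\|_\infty\ge\Gamma/2+1/(2T\Gamma)$. Rescaling $r^0$ to $r$ gives (b), together with
$$\tau(A_\pm,r)\ \ge\ \frac1{2T\Gamma^2+1}\ \ge\ \frac1{3T\Gamma^2}\ .$$

It remains to check that $3T\Gamma^2\le1/\tau$. Put $\xi:=T/\sqrt{\eps m}$ and $\nu:=\sqrt{\eps/m}/\tau$. The required inequality is $3C_1^2\xi\exp(2C_1\xi)\le\nu$. Since $\xi\le2c\ln(1+\nu)$, we have
$$\nu\ \ge\ \exp\Big(\frac{\xi}{2c}\Big)-1\ \ge\ \frac{\xi}{2c}\exp\Big(\frac{\xi}{4c}\Big)\ ,$$
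which suffices when $c$ is small.
\end{proof}

\begin{Rem}
A proposed solution of $(P)$ or $\alt$ can be checked with one type-M call. An algorithm that is promised feasibility therefore still needs $T_0$ calls to find a solution. Otherwise we could run it for $T_0-1$ calls and check its output, contradicting the theorem. The same holds for finding a certificate under a promise of infeasibility.
\end{Rem}

\begin{Rem}\label{r:norms}
Consider a subroutine that minimizes the distance from a given point to $W$, in any given norm, to within a factor $1+3\eps$. A least-squares solve with the John ellipsoid of the norm estimates this distance within a factor $\sqrt m$. Bisection on the logarithm of the radius then completes the task with $O(\ln(\eps^{-1}\ln m))$ type-C calls. So Theorem \ref{t:lower} applies to such subroutines, with the bound divided by this factor.
\end{Rem}

\section{Oblivious algorithms}\label{s:upper}

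Throughout this section $1/m\le\eps\le10^{-5}$ and $\tau(A,r)\ge\tau$. We pass to a homogeneous problem in dimension $N:=2m$. Define
$$\Lambda(s,\theta):=[\,\theta(e+r)-s\ ;\ \theta(e-r)+s\,]\ ,\qquad V:=\Lambda(W\times\R)\subseteq\R^N\ .$$

\begin{Prop}\label{p:hom}
\begin{enumerate}
\item[(a)] A positive vector in $V$ yields a solution of $(P)$ with two further calls. A positive vector in $V^\perp$ yields a solution of $\alt$.
\item[(b)] If $(P)$ is feasible, then $V$ contains a vector $p\in[\tau,2]^N$. If $(P)$ is infeasible, then $V^\perp$ contains a vector $p>0$. In both cases $p$ can be chosen with $e^\top p\le(2N/\tau)\min_ip_i$.
\item[(c)] A type-C call for $V$ can be answered with at most one type-C call for $W$.
\end{enumerate}
\end{Prop}

\subsection{Guarantees for Small Margins}

We maintain positive vectors $a\in e+V$ and $b\in e+V^\perp$, and drive all products $a_ib_i$ upward. Progress is measured by the potential function
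$$\Phi(a,b):=\sum_{i=1}^N(a_ib_i)^{-q}\ ,\qquad q:=\ln(2N)\ .$$
Let $\sigma:=1/100$ and $R:=\sigma/\eps$. At the current iterate define
\begin{gather*}
\pi_i:=\frac{(a_ib_i)^{-q}}{\Phi(a,b)}\ ,\qquad S:=\Big\{i:\pi_i\ge\frac1{2N}\Big\}\ ,\qquad g(u):=\sum_{i\in S}\pi_i\min\{u_i,1\}\ ,\\
\eta:=\max\Big\{\frac{\|\pi\|}6,\ \frac{\sigma}{10\sqrt{\eps N}}\Big\}\ ,\qquad G:=\{u\ge0:\ \|u\|\le R,\ g(u)\ge\eta\}\ .
\end{gather*}
The set $G$ is compact, and it is convex because $g$ is concave.

\begin{algorithm}[H]
\caption{Oblivious algorithm with type-C calls}\label{a:main}
\begin{algorithmic}[1]
\State $a\leftarrow e$, $b\leftarrow e$.
\State If $a>e$, Return $a-e\in V$ and Stop. If $b>e$, Return $b-e\in V^\perp$ and Stop.
\State Make a type-C call for $V$ with the set $\{a\circ u:u\in G\}$.
\State If the reply is a point $s\in V$, set $a\leftarrow a+s/q$.
\State If the reply is $z\in V^\perp$, scale it as in Lemma \ref{l:dual} and set $b\leftarrow b+z/q$.
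\State Goto Step 2.
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{l:dual}
The set $G$ is nonempty. If $(a\circ z)^\top u>0$ for all $u\in G$, then after a positive scaling of $z$, the vector $v$ with $v_i:=z_i/b_i$ satisfies $\|v^-\|\le\sigma$ and $g(v^+)\ge\eta$.
\end{Lem}

\begin{Lem}[Potential function decrease]\label{l:pot}
Each iteration keeps $a$ and $b$ positive and multiplies $\Phi$ by at most $1-\eta/4$.
\end{Lem}

\begin{Th}\label{t:alg}
Algorithm \ref{a:main} stops after $O(\sqrt{\eps m}\,\ln m\,\ln(m/\tau))$ iterations.
\end{Th}

\begin{proof}
Initially $\Phi=N$, and always $\eta\ge\sigma/(10\sqrt{\eps N})$. By Lemma \ref{l:pot}, within the stated number of iterations we have $\Phi<(\tau/(2N))^q$, so that $a_ib_i>2N/\tau$ for all $i$. Take $p$ from Proposition \ref{p:hom}(b). If $(P)$ is feasible, then $b_ip_i\le b^\top p=e^\top p$. Hence $b_i\le2N/\tau$ for all $i$, and so $a>e$. If $(P)$ is infeasible, the same argument with $a$ and $b$ exchanged gives $b>e$.
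\end{proof}

\subsection{Guarantees for Large Margins and Small Dimensions}

\begin{Prop}\label{p:large}
A solution of $(P)$ or $\alt$ can be found with $O((1+\eps/\tau)\ln m)$ calls.
\end{Prop}

\begin{Prop}\label{p:classical}
Using only type-S and type-M calls, a solution of $(P)$ or $\alt$ can be found with $O(\min\{n,\ m-n,\ \sqrt m\ln(m/\tau)\})$ calls.
\end{Prop}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\nu:=\sqrt{\eps/m}/\tau$. If $\nu\le1$, then $\Psi\ge(\eps/\tau)\ln2$, and we use Proposition \ref{p:large}. If $\nu>1$, then $\ln(m/\tau)\le2\ln m+\ln\nu=O(\ln m\,\ln(1+\nu))$, and we use Theorem \ref{t:alg}. The other two terms of the minimum come from Proposition \ref{p:classical}.
\end{proof}

\appendix
\section{Proofs of Results}

\subsection{Proofs for Section \ref{s:pivot}}

\begin{proof}[Proof of Lemma \ref{l:convex}]
Scaling $G$ does not affect the claim, so assume that its point $p$ of least norm has $\|p\|=1$. Then $p^\top u\ge1$ for all $u\in G$. Put $\alpha:=\sqrt\eps$. Call an ordered pair $(h,h')$ of distinct indices \emph{separating} if some vector
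\begin{equation}\label{e:tilt}
z=p+\alpha(e_h-e_{h'})+d\ ,\qquad \|d\|\le\alpha/2\ ,
\end{equation}
has $z^\top u>0$ for all $u\in G$. If the pair is not separating, the minimax theorem gives $u\in G$ with $p^\top u+\alpha(u_h-u_{h'})+\alpha\|u\|/2\le0$. Therefore
$$\sqrt2\,\|u\|\ \ge\ u_{h'}-u_h\ \ge\ \frac{\|u\|}2+\frac1\alpha\ .$$
It follows that $\|u\|\ge1/\alpha$, and that $\hat u:=u/\|u\|$ has an entry of absolute value at least $1/4$ at $h$ or $h'$. Fix one such $u$ for every nonseparating pair. For separating pairs set $\hat u:=0$.

View a frame as two ordered pairs, with associated vectors $\hat u^1$ and $\hat u^2$. Call it good if $|p_h|\le\alpha/64$ at all four indices, $|\hat u^1_h|\le1/8$ on the second pair, and $|\hat u^2_h|\le1/8$ on the first pair. Given either pair, each index of the other is uniform among $k-2$ indices. A uniformly random frame therefore fails to be good with probability at most
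$$\frac{4\cdot64^2}{\eps k}+\frac{4\cdot64}{k-2}\ \le\ \frac12\ .$$
We construct a pivot on each good frame.

Suppose first that one of its pairs is separating. Label that pair $(i,i')$ and the other $(j,j')$. The vector \eqref{e:tilt} has $z_i\ge\alpha/4$, $z_{i'}\le-\alpha/4$, and $\|z_{J'}\|\le2$. Divide it by $2$, and complete the pivot with
$$w:=e_j-e_{j'}-\frac{z_j-z_{j'}}{z_i}\,e_i\ .$$

Suppose next that neither pair is separating. Choose $j$ in the first pair and $j'$ in the second with $|\hat u^1_j|\ge1/4$ and $|\hat u^2_{j'}|\ge1/4$. Label the remaining indices $i,i'$. Let $t_l:=\pm\alpha/(2\|u^l\|)$ for $l=1,2$, with signs such that $t_1u^1_j>0>t_2u^2_{j'}$. Then $|t_1|+|t_2|\le\eps$. Because $G-G$ is convex and symmetric, the vector
$$w:=p+t_1(u^1-p)+t_2(u^2-p)=(1-t_1-t_2)p+\frac\alpha2\big(\pm\hat u^1\pm\hat u^2\big)$$
lies in $G^\eps$. It satisfies $\|w\|\le3$ and
$$w_j\ \ge\ \frac\alpha2\Big(\frac14-\frac18\Big)-2\cdot\frac\alpha{64}\ =\ \frac\alpha{32}\ .$$
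Likewise $w_{j'}\le-\alpha/32$. Divide $w$ by $3$, and complete the pivot with $z:=e_i-e_{i'}-((w_i-w_{i'})/w_j)e_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:solve}]
For $\delta>0$ let $H:=\delta(\delta I+M)^{-1}$, so that $0\prec H\prec I$. By continuity we can choose $\delta$ so that $H$ has trace $k/2$. Let $p$ be the unit vector in the direction of $Hg$. Call a frame $(i,i',j,j')$ good if:
\begin{itemize}
\item $H_{jj},H_{j'j'}\ge1/4$ and $H_{ii},H_{i'i'}\le3/4$;
\item the six off-diagonal entries of $H$ and the four entries of $p$ on the frame have absolute value at most $1/40$.
\end{itemize}
At least $k/3$ diagonal entries of $H$ are at least $1/4$, and at least $k/3$ are at most $3/4$. The rows of $H$ have norm at most $1$. So a random frame is good with probability at least $(1/3-3/k)^4-16000/(k-1)\ge1/200$.

For a good frame put
$$a:=e_j-e_{j'}-e_i+e_{i'}\ ,\qquad w:=Ha+\theta p\ ,\qquad z:=w-a\ .$$
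Since $\|a\|=2$, we have $w^\top z=\|(H-I/2)a+\theta p\|^2-1$ and $\|(H-I/2)a\|<1$. Hence some $\theta\in(0,2)$ gives $w^\top z=0$, and then $\|w\|,\|z\|\le2$. Moreover $w_j\ge1/4-3/40-2/40=1/8$. In the same way $z_i\ge1/8$ and $w_{j'},z_{i'}\le-1/8$. Thus $w/2$ and $z/2$ form a pivot. Finally, $\delta z+Mw=\theta(\delta I+M)p$ is a nonzero multiple of $g$.
\end{proof}

\subsection{Proofs for Section \ref{s:state}}

\begin{proof}[Proof of Proposition \ref{p:round}]
Write $K,L,\phi,\phi^*$ for the state before the round. By \eqref{e:update}, any pivot has the following properties:
\begin{enumerate}
\item[(i)] if $s\in L$ and $\phi(s)\in\spn\{w\}$, then $s\in K_t$;
\item[(ii)] if $y\in K^\perp$ and $\phi^*(y)\in\spn\{z\}$, then $y\in L_t^\perp$;
\item[(iii)] $\phi(L_t)$ is orthogonal to $z$, and $\phi^*(K_t^\perp)$ is orthogonal to $w$.
\end{enumerate}

Consider a type-C call for $W$ with set $G$. It suffices to arrange that $G^\eps$ meets $K_t$ or that $G$ misses $L_t$. In the second case, strict separation gives a vector of $L_t^\perp\subseteq W^\perp$ that is positive on $G$. Let $G':=\phi(G\cap L)$, which is compact and convex. If $G'$ is empty, then $G$ misses $L$. If $0\in G'$, then $G$ meets $K$. In both cases idle pivots work. Otherwise apply Lemma \ref{l:convex} to $G'$. If a multiple of $w$ lies in $(G')^\eps\subseteq\phi(G^\eps\cap L)$, then $G^\eps$ meets $K_t$ by (i). If $z$ is positive on $G'$, then $G$ misses $L_t$ by (iii).

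For a type-C call for $W^\perp$, use $G':=\phi^*(G\cap K^\perp)$ and exchange the roles of $w$ and $z$. By (ii) and (iii), either $G^\eps$ meets $L_t^\perp$ or $G$ misses $K_t^\perp$.

Finally, consider a projection call $(M,g)$. Let $s^0\in K$ satisfy $g-Ms^0\in K^\perp$. The subspace $\{s\in L:Ms\in K^\perp\}$ is a complement of $K$ in $L$. Let $E$ be the inverse of $\phi$ on this complement, and define
$$M':=E^\top ME=\phi^*ME\ ,\qquad g':=\phi^*(g-Ms^0)\ .$$
The matrix $M'$ is positive definite. If $g'=0$, reply $s^0$ and use an idle pivot. Otherwise Lemma \ref{l:solve} supplies pivots with $g'=\alpha z+\beta M'w$ for some scalars $\alpha,\beta$. Reply $s:=s^0+\beta Ew$. Then $s\in K_t$ by (i). Also $\phi^*(g-Ms)=\alpha z$, so $g-Ms\in L_t^\perp$ by (ii).
\end{proof}

\subsection{Proofs for Section \ref{s:lower}}

\begin{proof}[Proof of Lemma \ref{l:growth}]
Let $f^l_h:=(|w^l_h|+|z^l_h|)/\rho$ for $h\in J_l$. Then $\|f^l\|\le2/\rho$ and $\kappa_{lt}=\sum_{h\in F_t}f^l_h$. Since $|J_{t-1}|\ge m/2$, a uniformly random frame $F_t$ satisfies
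\begin{equation}\label{e:mean}
\mathbb E\,\kappa_{lt}\ \le\ 4\cdot\frac2\rho\sqrt{\frac2m}\ \le\ \Delta:=\frac{1200}{\sqrt{\eps m}}\ .
\end{equation}
Define
$$\omega_{ll}:=1\ ,\qquad \omega_{lt}:=\sum_{l\le l'<t}\omega_{ll'}\kappa_{l't}\ ,\qquad \Omega_l^t:=\sum_{l\le l'\le t}\omega_{ll'}\ .$$
Here $\omega_{lt}$ sums the products of the $\kappa$'s over all increasing sequences from $l$ to $t$. Back substitution in \eqref{e:rec} gives $\alpha_l\le(2/\rho)\Omega_l^T$. Also $\Omega_l^t=\Omega_l^{t-1}(1+X_l)$, where $X_l:=\omega_{lt}/\Omega_l^{t-1}$ is a convex combination of the numbers $\kappa_{l't}$. Its coefficients are fixed before round $t$, so $\mathbb EX_l\le\Delta$ by \eqref{e:mean}.

Let $p_0:=1+\ln T$. We distinguish two cases.
\begin{enumerate}
\item If $Tp_0^2\le10^{-9}\eps m$, set $p:=p_0$. In round $t$, forbid the index $m$ and every $h$ with $f_h^l>1/p$ for some $l<t$. At most $1+4Tp^2/\rho^2\le m/4000$ indices are forbidden.
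\item Otherwise set $p:=1$, and forbid only the index $m$.
\end{enumerate}
Call an offered frame admissible if it contains no forbidden index. Admissible frames make up a fraction at least $1/200-1/500\ge1/400$ of all frames. On each of them,
$$(1+X_l)^p\le1+14pX_l\ .$$
In the first case this holds because $pX_l\le4$, and in the second case it is trivial.

Let $Z_t:=\sum_{l\le t}(\Omega_l^t)^p$. By averaging, some admissible frame satisfies
$$\sum_{l<t}(\Omega_l^{t-1})^pX_l\le400\Delta Z_{t-1}\ ,$$
and the adversary chooses it. Then $Z_t\le(1+5600p\Delta)Z_{t-1}+1$. Consequently
$$\Omega_l^T\ \le\ Z_T^{1/p}\ \le\ T^{1/p}\exp(5600\Delta T)\ .$$
In the first case $T^{1/p}\le3$. In the second case $T/\sqrt{\eps m}\ge10^{-5}\sqrt T/(1+\ln T)$, so $\ln T=O(T/\sqrt{\eps m})$. Both cases give the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:vectors}]
Start with $s^T:=e_m\in\R^{J_T}$. For $t=T,\dots,1$, obtain $s^{t-1}\in\R^{J_{t-1}}$ from $s^t$ by placing a number $\alpha_t\ge0$ at one of the indices $i,i'$ of round $t$, so that $(z^t)^\top s^{t-1}=0$. This is possible because $z^t_i$ and $z^t_{i'}$ have opposite signs. Moreover $\alpha_t\le|(z^t)^\top s^t|/\rho$. Since $m\in J_t$, we have $|z^t_m|\le1$, so the $\alpha_t$ satisfy \eqref{e:rec}.

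The vector $s^{t-1}$ vanishes at $j$ and $j'$. Hence $s^{t-1}\in L'$ and $\phi'(s^{t-1})=s^t$. By induction on $t$, the vector $\bar s:=s^0$ lies in $L_t$ and satisfies $\phi_t(\bar s)=s^t$.

Define $y^T:=e_m$ and $y^{t-1}$ in the same way, using $w^t$ and the indices $j,j'$. Then $y^{t-1}$ is orthogonal to $w^t$ and vanishes at $i$ and $i'$. It is therefore orthogonal to $K'$. For $s\in L'$,
$$(y^{t-1})^\top s=(y^{t-1})^\top\big(s-(s_j/w^t_j)w^t\big)=(y^t)^\top\phi'(s)\ .$$
By induction, $\bar y:=y^0$ lies in $K_t^\perp$ and satisfies $\phi_t^*(\bar y)=y^t$.

Apart from its $m$th entry, each of $\bar s$ and $\bar y$ has at most $T$ nonzero entries. These lie in $[0,\Gamma]$ by Lemma \ref{l:growth}.
\end{proof}

\subsection{Proofs for Section \ref{s:upper}}

\begin{proof}[Proof of Proposition \ref{p:hom}]
(a) If $\Lambda(s,\theta)>0$, then $\theta>0$ and $\|s/\theta-r\|_\infty<1$. Thus $x=(AA^\top)^{-1}As/\theta$ solves $(P)$. A vector $[y^1;y^2]$ lies in $V^\perp$ exactly when $\lambda:=y^2-y^1$ satisfies $A\lambda=0$ and $r^\top\lambda=e^\top(y^1+y^2)$. If the vector is positive, the last quantity exceeds $\|\lambda\|_1$.

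(b) In the feasible case take $p=\Lambda(s,1)$, where $s\in W$ and $\|s-r\|_\infty\le1-\tau$. In the infeasible case let $\tau':=\tau(A,r)$. By duality there is $\lambda$ with $A\lambda=0$, $\|\lambda\|_1=1$, and $r^\top\lambda=1+\tau'$. Take $p=[\lambda^-;\lambda^+]+(\tau'/N)e$. Its entries sum to $1+\tau'$, and $(1+\tau')/\tau'\le2/\tau$.

(c) Given $\hat G\subseteq\R^N$, let $G:=\{s:\Lambda(s,\theta)\in\hat G\text{ for some }\theta\}$. This set is convex, and it is compact because $\Lambda$ is injective. If it is empty, separate $\hat G$ from the range of $\Lambda$. Otherwise make the call with $G$. A reply $s\in W\cap G^\eps$ lifts to a point $\Lambda(s,\theta)\in V\cap\hat G^\eps$. A reply $z\in W^\perp$ shows that $\hat G$ misses the known subspace $\Lambda(z^\perp\times\R)\supseteq V$, and we separate $\hat G$ from that subspace.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dual}]
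Let $\mu:=\min_ia_ib_i$ and $\gamma:=\|\pi\|\ge N^{-1/2}$. The definitions of $S$ and $q$ give
$$\sum_{i\in S}\pi_i\ge\frac12\ ,\qquad \|\pi_S\|^2\ge\gamma^2-\frac1{2N}\ge\frac{\gamma^2}2\ ,\qquad a_ib_i\le(2N)^{1/q}\mu\le3\mu\quad(i\in S)\ .$$
We first find $\bar u\in[0,1]^N$, supported on $S$, with
\begin{equation}\label{e:ubar}
g(\bar u)\ge2\eta\ ,\qquad \|\bar u\|^2\le\sigma R/6\ .
\end{equation}
If $\eta=\gamma/6$, take $\bar u:=2\eta\pi_S/\|\pi_S\|^2$. Then $\|\bar u\|^2\le2/9$, which suffices because $\sigma R\ge10$. Otherwise take $\bar u_i:=4\eta\le1$ on $S$, so that $\|\bar u\|^2\le16\eta^2N=0.16\,\sigma R$. In both cases $\|\bar u\|\le R/2$, and so $\bar u\in G$.

Let $\zeta:=a\circ z$, so that $\zeta_i=a_ib_iv_i$. If $\zeta^-\ne0$, scale $z$ so that $\|\zeta^-\|=\sigma\mu$. If $\zeta^-=0$, scale $z$ so that every positive $v_i$ is at least $1$. Either way $\|v^-\|\le\sigma$.

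Suppose that $g(v^+)<\eta$. Let $u'$ agree with $\bar u$ where $v_i<\bar u_i$, and let it vanish elsewhere. Then $g(u')\ge g(\bar u)-g(v^+)>\eta$. If $\zeta^-=0$, then $u'\in G$ and $\zeta^\top u'=0$, a contradiction. Otherwise $u:=u'+(R/2)\zeta^-/\|\zeta^-\|$ lies in $G$. By \eqref{e:ubar},
$$\zeta^\top u\ \le\ 3\mu\|\bar u\|^2-\sigma\mu R/2\ \le\ 0\ ,$$
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pot}]
Each iteration multiplies $a$ or $b$ componentwise by $e+(u+d)/q$, where $u\ge0$, $g(u)\ge\eta$, and $\|d\|\le2\sigma$. In Step 4 this follows from the definition of $G^\eps$, since $2\eps R=2\sigma$. In Step 5 take $u=v^+$ and $d=-v^-$. In particular, positivity is preserved.

The function $t\mapsto(1+t/q)^{-q}$ is $2$-Lipschitz for $t\ge-2\sigma$. For $t\ge0$ it is at most $1/(1+t)\le1-\min\{t,1\}/2$. Hence $\Phi$ is multiplied by at most
$$1-\frac{g(u)}2+2\sum_i\pi_i|d_i|\ \le\ 1-\frac\eta2+4\sigma\|\pi\|\ \le\ 1-\frac\eta2+24\sigma\eta\ \le\ 1-\frac\eta4\ .\qedhere$$
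\end{proof}

\begin{proof}[Proof of Proposition \ref{p:large}]
Decreasing $\tau$ if necessary, assume $\tau\le1/R$. We give a procedure that returns either a positive vector of $V$, or a vector $z\in V^\perp$ with $z^\top p>0$ for all $p\in[\tau,2]^N$.

Let $\beta:=R\tau/2\le1/2$, and start from $a:=0$. At each iteration, let $\pi$ be the probability vector proportional to $\exp(-a_i)$. Make a type-C call for $V$ with
$$G:=\Big\{u:\ 0\le u\le Re,\ \ \pi^\top u\le R\beta,\ \ \sum_i\pi_i\min\{u_i,1\}\ge\beta\Big\}\ .$$
Every $p\in[\tau,2]^N$ has a positive multiple in $G$. Indeed, $u=Rp/2$ has entries in $[\beta,R]$, so it lies in $G$ unless $\pi^\top u>R\beta$. In that case scale it down until equality holds, and use $\min\{u_i,1\}\ge u_i/R$. Thus a reply $z\in V^\perp$ has the required property, and we stop.

Any other reply is a point $u+d\in V$ with $u\in G$, $\|d\|_\infty\le\sigma$, and $\sum_i\pi_i|d_i|\le2\sigma\beta$. We add it to $a$. As in the preceding proof, $\sum_i\exp(-a_i)$ is multiplied by at most $1-\beta/2+4\sigma\beta\le1-\beta/4$. After $O(\beta^{-1}\ln N)$ calls this sum is below $1$, and then $a>0$.

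If $(P)$ is feasible, the procedure must return a positive vector, by Proposition \ref{p:hom}(b). If it does not, run it again with $r/(1+\tau)$ and $\tau/2$ in place of $r$ and $\tau$, and write $\tilde\Lambda$ for the corresponding map. The new system has no strictly feasible point, so we obtain some $z=[z^1;z^2]$. Let $\lambda:=z^2-z^1$. Then $A\lambda=0$, and $z^\top\tilde\Lambda(s,\theta)=\lambda^\top s$ for all $s\in\R^m$ and all $\theta$.

If $|r^\top\lambda|\le\|\lambda\|_1$, there would be $s$ with $\lambda^\top s=0$ and $\|s-r\|_\infty\le1$. The vector $\tilde\Lambda(s/(1+\tau),1)\in[\tau/2,2]^N$ would then be orthogonal to $z$, which is impossible. Hence $\lambda$ or $-\lambda$ solves $\alt$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:classical}]
The whole matrix $A$ can be read with $n$ calls.

For the second bound, note that an orthogonal projection onto $W$ takes three calls. Maintain a known subspace $Y\subseteq W^\perp$, initially $\{0\}$. If the box $r+[-1,1]^m$ misses $Y^\perp$, then $Y$ contains a solution of $\alt$. Otherwise project a common point onto $W$. Either that point lies in $W$ and solves the system, or its residual enlarges $Y$. The latter happens at most $m-n$ times.

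For the third bound, let $x^0$ minimize $\|r-A^\top x\|$, with residual $t:=r-A^\top x^0$. If $\|t\|>\sqrt m$, then $r^\top t=\|t\|^2>\|t\|_1$, and $t$ solves $\alt$. Otherwise consider the linear program
$$\min\{\theta:\ -\theta e\le A^\top x-r\le\theta e\}\ .$$
Start at $x^0$ and $\theta=4\sqrt m$, with all $2m$ dual multipliers equal to $1/(2m)$. This pair is strictly feasible, and the duality gap is $4\sqrt m$. The vector of complementarity products, divided by their mean, is within Euclidean distance $\sqrt2/4<0.4$ of $e$. From such a point, the short-step path-following method multiplies the gap by $1-0.4/\sqrt{2m}$ at each iteration \cite[Chapter 5]{wright}. An iteration takes $O(1)$ calls. Once the gap is below $\tau$, the primal iterate solves $(P)$ or the dual iterate yields a solution of $\alt$.
\end{proof}

\end{document}
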